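# Unimodality of Bernoulli convolutions and bounded autoregressions for most coefficients near one

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard weakly dependent process that is not mixing is the first order autoregression with Bernoulli innovations. We ask whether its marginal law, a Bernoulli convolution, is unimodal. For every bounded nondegenerate innovation law, the marginal density is shown to be smooth and strictly unimodal for all coefficients in $[1-\delta,1)$ outside a set of measure at most $\delta^{c/\delta}$, when $\delta$ is small. It is also log-concave for these coefficients if both extreme values of the innovation are atoms. There are no exceptions near one if the innovation law is not concentrated on a set of Hausdorff dimension zero. In general, unimodality for all coefficients near one is equivalent to the existence of a $C^1$ density for all coefficients near one. For the good coefficients, asymptotic normality of the kernel mode estimator is established, with a variance that can differ from the one for independent data.

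**Keywords** Weak dependence · Bernoulli convolution · Mode · Unimodality · Log-concavity · Kernel estimator

## 1 Introduction

Estimation of the mode presupposes that there is a mode to estimate. Hwang and Shin (2016) studied the kernel mode estimator of Parzen (1962) under the ψ-weak dependence of Doukhan and Louhichi (1999). They were motivated by processes that are not mixing, and they assumed a smooth marginal density with a single highest peak. The standard non-mixing example (Andrews 1984) is the autoregression

$$X_t=\lambda X_{t-1}+\xi_t,\qquad 0<\lambda<1, \tag{1}$$

with Bernoulli innovations. Its marginal law $\nu_\lambda$ cannot be chosen freely: it is a Bernoulli convolution. We ask whether this law is unimodal.

The regularity of $\nu_\lambda$ has a long history. For symmetric Bernoulli innovations, Erdős (1939) proved singularity when $1/\lambda\in(1,2)$ is a Pisot number. Erdős (1940) obtained a $C^k$ density for almost every $\lambda$ near 1, and Kahane (1971) bounded the dimension of the exceptions. Solomyak (1995) proved absolute continuity for almost every $\lambda>1/2$, and Shmerkin (2014) showed that the exceptions have dimension zero. Later work includes Varjú (2019), Kittle and Kogler (2026) and OpenAI (2026). Regularity results do not limit the number of peaks of the density.

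Much less is known about shape. Log-concave or symmetric unimodal innovations pass their shape on to $\nu_\lambda$ (see Dharmadhikari and Joag-Dev 1988), and the continuous time analogue of (1) always has a unimodal stationary law (Yamazato 1978). For two-point innovations, the only unimodal examples known to us are the symmetric ones with $\lambda=2^{-1/l}$, which are convolutions of $l$ uniform laws (Wintner 1935). Kempton and Persson (2015) examined a different shape property, piecewise convexity of an associated interval map, and gave numerical evidence for it. For sums of i.i.d. variables, high convolution powers need not be unimodal (Brockett and Kemperman 1982). They are unimodal for finitely supported lattice laws under conditions at the ends of the support (Odlyzko and Richmond 1985).

This paper proves that, for any bounded nondegenerate innovation, $\nu_\lambda$ is unimodal for all $\lambda$ near 1 outside a set of superexponentially small measure. For Bernoulli convolutions, biased or not, we obtain log-concavity. Wintner's countable family is thus extended to a set of positive measure with density one at $\lambda=1$. For generic innovations with at least three values there are no exceptions near 1. For two-point innovations we do not remove the exceptions, but we show that doing so is equivalent to a classical smoothness problem.

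The difficulty lies in the tails. A local limit theorem controls the density only within a few standard deviations of the mean, which is a vanishing fraction of the support. Our main tool is a maximum principle for the stationarity equation, which carries the sign of each derivative from that region to the end of the support. The Fourier estimates use the Erdős–Kahane argument. Log-concavity uses exponential tilting, in the spirit of Odlyzko and Richmond (1985).

Section 2 describes the processes, and Sect. 3 states the results on shape. Section 4 treats the kernel mode estimator, Sect. 5 gives examples and Sect. 6 concludes. Auxiliary results and all proofs are in the Appendix.

## 2 Autoregressions with bounded innovations

**Assumption 1** The innovations $\xi_t$ are i.i.d. with a law $\mu$ that has bounded support and is not a point mass.

An affine change of the innovations does not affect shape, so we take $E\xi_t=0$, $E\xi_t^2=1$ and $|\xi_t|\le B$. Let $a_-<a_+$ be the extreme points of the support of $\mu$. The stationary solution of (1) is $X_t=\sum_{j\ge0}\lambda^j\xi_{t-j}$. The convex hull of the support of its law $\nu_\lambda$, its variance and its Fourier transform are

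$$J=\Big[\frac{a_-}{1-\lambda},\frac{a_+}{1-\lambda}\Big],\qquad s^2=\frac1{1-\lambda^2},\qquad \varphi_\lambda(t)=Ee^{2\pi itX_0}=\prod_{j\ge0}\hat\mu(\lambda^jt).$$

The process is associated and has geometrically decaying covariances, so it is ψ-weakly dependent with geometric coefficients (Doukhan and Louhichi 1999). Write $X_r=\lambda^rX_0+S_r$, where $S_r=\sum_{j<r}\lambda^j\xi_{r-j}$ is independent of $X_0$.

If $\mu$ is discrete and $\nu_\lambda$ has a density, the process is not strongly mixing. Indeed,

$$\big|\mathrm{Cov}(e^{2\pi itX_r},e^{2\pi it\lambda^rX_0})\big|=|Ee^{2\pi itS_r}|\,\big(1-|\varphi_\lambda(\lambda^rt)|^2\big).$$

For every $r$ this has upper limit 1 as $t\to\infty$, by almost periodicity of the first factor.

A law is *unimodal* if its distribution function is convex to the left of some point and concave to the right of it. Weak limits of unimodal laws are unimodal (Dharmadhikari and Joag-Dev 1988, Chap. 1). We also use a stronger property.

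**Definition 1** The law $\nu_\lambda$ is *$k$-bell-shaped* if it has a density $f\in C^{k+1}(\mathbb R)$ such that, for $j=0,\dots,k$, the derivative $f^{(j)}$ has exactly $j$ zeros in the interior of $J$, all of them simple.

For $k\ge1$ such a density increases strictly on $J$ up to a unique mode $\theta$ and then decreases strictly, and $f''(\theta)<0$.

## 3 Shape analysis

Our main result holds for every bounded innovation law. Lebesgue measure is denoted by $|\cdot|$.

**Theorem 1** *Let Assumption 1 hold and let $k\ge1$. There are $c>0$ and $\mathcal E\subset(0,1)$, depending on $\mu$ and $k$, with*

$$|\mathcal E\cap[1-\delta,1)|\le\delta^{c/\delta}\quad\text{for all small }\delta, \tag{2}$$

*such that the following hold for every $\lambda\in(0,1)\setminus\mathcal E$.*

(a) *The law $\nu_\lambda$ is $k$-bell-shaped.*

(b) *If $\mu$ has atoms at $a_-$ and $a_+$, then $(\log f)''<0$ throughout the interior of $J$.*

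Part (b) covers all finitely supported innovations. Three values in general position remove the exceptions near 1.

**Theorem 2** *There is a Borel set $Z\subset[0,1]$ of Hausdorff dimension zero, not depending on $\mu$, with the following property. Let Assumption 1 hold and suppose that*

$$P\Big(\xi_1<\xi_2<\xi_3,\ \frac{\xi_2-\xi_1}{\xi_3-\xi_1}\notin Z\Big)>0. \tag{3}$$

*Then in Theorem 1 one can take $\mathcal E=(0,\lambda_0]$ for some $\lambda_0<1$. Condition (3) holds whenever $\mu$ is not concentrated on a Borel set of Hausdorff dimension zero.*

The next theorem explains what is at stake for the remaining laws. Let $U$ be the set of $\lambda$ for which $\nu_\lambda$ is unimodal. We say that $\nu_\lambda$ has *power decay* if $\varphi_\lambda(t)=O(|t|^{-\alpha})$ for some $\alpha>0$.

**Theorem 3** *Under Assumption 1, $U$ is closed in $(0,1)$, and $\nu_\lambda$ has power decay for each $\lambda\in U$. Moreover, the following are equivalent.*

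(i) *$U$ has an interior point.*

(ii) *The set of $\lambda$ for which $\nu_\lambda$ has power decay is not meagre.*

(iii) *$\nu_\lambda$ has a density in $C^1(\mathbb R)$ for all $\lambda$ close enough to 1.*

(iv) *For each $k$, $\nu_\lambda$ is $k$-bell-shaped for all $\lambda$ close enough to 1.*

*Remark 1* By Theorems 1 and 3, either $U$ contains an interval $(\lambda_0,1)$, or it is a nowhere dense set of positive measure. Since $U$ is closed, "almost every $\lambda$ near 1" in Theorem 1 would already imply (iii). For symmetric Bernoulli innovations there is no power decay when $1/\lambda$ is a Salem number (Kahane 1971; Peres et al. 2000, Sect. 5). Such an improvement would therefore show that Salem numbers do not accumulate at 1, a case of Lehmer's problem that is open as far as we know.

Neither boundedness nor the condition on atoms can simply be omitted.

**Proposition 1** (a) *There is an unbounded innovation law, with all exponential moments finite, for which no $\nu_\lambda$ is unimodal.*

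(b) *There is a bounded nondegenerate innovation law for which no $\nu_\lambda$ has a log-concave density.*

## 4 Large sample analysis

Now fix $\lambda$ such that $\nu_\lambda$ is 2-bell-shaped, with density $f$ and mode $\theta$. Let $I$ be a compact interval with $\theta$ in its interior, and let $\hat\theta_n$ be a measurable maximizer over $I$ of

$$\hat f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$

For discrete innovations, $(X_0,X_r)$ lies on countably many lines. Hence the bounded joint densities required by Hwang and Shin (2016, condition (A3)) do not exist. The limit law then involves the probabilities of an exact return to the mode,

$$\pi_r=P(\lambda^r\theta+S_r=\theta).$$

**Assumption 2** The kernel $K$ is an even probability density of class $C^4$, with $\int u^2K(u)\,du<\infty$ and with $K',\dots,K^{(4)}$ integrable. The bandwidth satisfies $nh^5\to\infty$ and $\sqrt{nh^7}\to\gamma\in[0,\infty)$.

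**Theorem 4** *Let Assumptions 1 and 2 hold and let $\nu_\lambda$ be 2-bell-shaped. Then $\sqrt{nh^3}(\hat\theta_n-\theta)$ converges in distribution to $N(b,\sigma^2)$, where*

$$b=-\frac{\gamma f'''(\theta)}{2f''(\theta)}\int u^2K(u)\,du,$$

$$\sigma^2=\frac{f(\theta)}{f''(\theta)^2}\Big\{\int K'(u)^2du+2\sum_{r\ge1}\pi_r\int K'(u)K'(\lambda^ru)\,du\Big\}. \tag{4}$$

*Remark 2* If all $\pi_r$ vanish, (4) is the variance for independent data. Density estimation for related non-mixing processes was studied by Prieur (2001), and our covariance bound is of the bounded variation type used by Dedecker and Prieur (2005). The series in (4) reflects the clustering that produces an extremal index at periodic points (Freitas et al. 2012).

## 5 Examples

Let $\xi_t=\pm1$ with equal probabilities. By Theorem 1, $\nu_\lambda$ is smooth and log-concave outside a set satisfying (2). By Theorem 3 and Erdős (1939), unimodality fails on a whole neighborhood of the reciprocal of each Pisot number in $(1,2)$. One such reciprocal is $0.7548\ldots$, which lies between the unimodal parameters $2^{-1/2}$ and $2^{-1/3}$. Thus increasing $\lambda$ can destroy unimodality. For the good parameters we have $\theta=0$, and all $\pi_r$ vanish unless $\lambda$ is a root of a polynomial with coefficients $\pm1$.

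Next let $\xi_t$ take the values $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$. Take $k=2$ and a transcendental $\lambda\notin\mathcal E$. Then $\theta=0$ and $\pi_r=2^{-r}$. For the Gaussian kernel, (4) is the variance for independent data multiplied by

$$1+2\sum_{r\ge1}\Big(\frac\lambda2\Big)^r\Big(\frac2{1+\lambda^{2r}}\Big)^{3/2}.$$

This factor tends to 3 as $\lambda\to1$. A nominal 5% test of $\theta=0$ that uses the variance for independent data then has asymptotic size close to 26%, although the dependence decays geometrically.

## 6 Conclusion

An autoregression with bounded nondegenerate innovations has a smooth, strictly unimodal marginal density for most coefficients near 1, and for all of them under condition (3). For such coefficients the kernel mode estimator is asymptotically normal, and its variance records exact returns to the mode. For two-point innovations we have not decided which alternative of Remark 1 holds, and Theorem 1 does not identify any individual new parameter.

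## Appendix

### Fourier and local limit results

We write $X=\sum_{j\ge0}\lambda^j\xi_j$, which has law $\nu_\lambda$. Positive constants $c,C$ may change from line to line. They do not depend on $\lambda$, except in arguments where $\lambda$ is fixed.

Let $\langle x\rangle$ be the distance from $x$ to the nearest integer, let $\Delta=|\xi_1-\xi_2|$, and for $t\ge0$ put

$$W_\lambda(t)=\sum_{j\ge0}\langle\lambda^jt\rangle^2,\qquad\Psi_\lambda(t)=EW_\lambda(t\Delta).$$

Since $|\hat\mu(t)|^2=1-2E\sin^2(\pi t\Delta)\le1-8E\langle t\Delta\rangle^2$, we have

$$|\varphi_\lambda(t)|\le\exp\{-4\Psi_\lambda(|t|)\}. \tag{5}$$

For $t\le1/(4B)$ we have $\Psi_\lambda(t)=2s^2t^2$, and always $\Psi_\lambda(t)\ge\Psi_\lambda(\lambda t)$. Hence

$$\Psi_\lambda(t)\ge cs^2\min(t^2,1)\qquad(\lambda\ge1/2). \tag{6}$$

Splitting the indices into residue classes modulo $m$ gives

$$W_\lambda(t)=\sum_{r=0}^{m-1}W_{\lambda^m}(\lambda^rt),\qquad\varphi_\lambda(t)=\prod_{r=0}^{m-1}\varphi_{\lambda^m}(\lambda^rt). \tag{7}$$

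For $\lambda\ge1/2$ let $m(\lambda)$ be the least $m$ with $\lambda^m\le1/2$. Then $\lambda^{m(\lambda)}\in[\frac14,\frac12]$ and $1/\{2(1-\lambda)\}\le m(\lambda)\le Cs^2$.

The first lemma is the Erdős–Kahane counting argument (see Peres et al. 2000, Sect. 6; Mosquera and Shmerkin 2018). We include the proof because we need one covering for all bases at once. Define the closed set

$$\mathcal T_\kappa=\{t\ge1:\ W_\eta(t)\le\kappa\log t\text{ for some }\eta\in[\tfrac14,\tfrac12]\}.$$

**Lemma 1** *For each $\varepsilon>0$ there are $\kappa,C>0$ such that, for all $T\ge1$, the set $\mathcal T_\kappa\cap[1,T]$ is covered by $CT^\varepsilon$ intervals of length one.*

*Proof* Take $t$ in this set and a corresponding $\eta$. Put $\beta=1/\eta$, $N=\lceil\log_2T\rceil$ and $n=\lfloor\log_\beta t\rfloor\le N$. For $0\le j\le n$ write $x_j=t\beta^{j-n}=A_j+e_j$, with $A_j$ an integer and $|e_j|\le\frac12$. Then $1\le x_0<4$, $A_j\ge x_j/2$ and $\sum e_j^2\le\kappa N$. Also

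$$A_jA_{j+2}-A_{j+1}^2=-x_j(e_{j+2}-2\beta e_{j+1}+\beta^2e_j)+e_je_{j+2}-e_{j+1}^2.$$

With $\bar e_j=\max(|e_j|,|e_{j+1}|,|e_{j+2}|)$, this gives $|A_{j+2}-A_{j+1}^2/A_j|\le52\bar e_j$.

So $A_j$ and $A_{j+1}$ leave at most 53 choices for $A_{j+2}$, and at most one if $\bar e_j<1/104$. The last inequality fails for at most $3\cdot104^2\kappa N$ indices. There are at most 64 choices of $(A_0,A_1)$. The number of possible values of $A_n$ is therefore at most

$$64(N+1)\sum_{i\le3\cdot104^2\kappa N}\binom Ni53^i,$$

which is $O(2^{\varepsilon N})$ if $\kappa$ is small. Finally, $|t-A_n|\le\frac12$. □

Define the σ-compact sets $Z_\kappa(T)$ and the Borel set $Z$ by

$$Z_\kappa(T)=\{t'/t:\ t',t\in\mathcal T_\kappa,\ t'\le t,\ t\ge T\},\qquad Z=\bigcap_{n\ge1}Z_{1/n}(n).$$

Let $\varepsilon<1/2$ and take $\kappa$ from Lemma 1. The ratios with $t\in[2^i,2^{i+1}]$ are covered by $C4^{\varepsilon i}$ intervals of length $2^{1-i}$. Summing over $i$ gives

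$$|Z_\kappa(T)|\le CT^{2\varepsilon-1}. \tag{8}$$

The same coverings show that $\bigcap_TZ_\kappa(T)$ has Hausdorff dimension at most $2\varepsilon$. This set contains $Z$, so $Z$ has dimension zero.

**Lemma 2** *For each $A>0$ there are $T_0\ge1$ and a set $\mathcal E$ satisfying (2) for some $c>0$, such that every $\lambda\notin\mathcal E$ satisfies*

$$\Psi_\lambda(t)\ge A\log t\qquad(t\ge T_0). \tag{9}$$

*Under (3), one can take $\mathcal E=(0,\lambda_0]$ with $\lambda_0<1$.*

*Proof* We put an interval $(0,\lambda_0]$ into $\mathcal E$, so that $m=m(\lambda)$ may be assumed large. Since $E\Delta^2=2$, the number $A'=A/P(\Delta\ge1)$ is finite. For the first assertion it suffices to obtain $W_\lambda(t)\ge A'\log t$ for all $t\ge1$.

Let $l$ be an integer with $1\le l\le\min(t,m/2)$. The interval $[l-\frac34,l-\frac14]$ has logarithmic length at least $1/(2l)$, while $\log(1/\lambda)\le1/m$. So it contains at least $m/(4l)$ of the points $\lambda^jt$, and each contributes at least $1/16$ to $W_\lambda(t)$. Thus

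$$W_\lambda(t)\ge\frac m{64}\log\min(t,m/2).$$

This is the required bound for $1\le t\le T_m:=(m/2)^{m/(64A')}$.

For larger $t$, take $\kappa$ from Lemma 1 with $\varepsilon=1/4$, and let $\eta=\lambda^m$. Put $\lambda$ into $\mathcal E$ if $\eta\in Z_\kappa(T_m/2)$. Suppose that $W_\eta(t)\le\frac\kappa2\log t$ for some $t\ge T_m/2\ge16$. Then $\eta t\ge\sqrt t$ and $W_\eta(\eta t)\le W_\eta(t)$, so both $t$ and $\eta t$ lie in $\mathcal T_\kappa$, and $\lambda\in\mathcal E$. Hence for $\lambda\notin\mathcal E$ and $t>T_m$, (7) gives

$$W_\lambda(t)\ge\tfrac12m\kappa\log(t/2)\ge A'\log t.$$

On $\{\lambda:m(\lambda)=m\}$ the map $\lambda\mapsto\lambda^m$ has derivative at least 1. By (8), the part of $\mathcal E$ in this set has measure at most $CT_m^{-1/2}$. Summing over $m\ge1/(2\delta)$ proves (2).

Now assume (3). For some $n\ge2$ there is positive probability that

$$\xi_1+1/n\le\xi_2<\xi_3,\qquad\frac{\xi_2-\xi_1}{\xi_3-\xi_1}\notin Z_{1/n}(n).$$

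On this event, for $t\ge n^2$, the numbers $t(\xi_2-\xi_1)$ and $t(\xi_3-\xi_1)$ are at least $\sqrt t\ge n$, and they cannot both lie in $\mathcal T_{1/n}$. So for every $\eta\in[\frac14,\frac12]$ the sum of their $W_\eta$-values is at least $(\log t)/(2n)$. Taking expectations gives $\Psi_\eta(t)\ge c\log t$. By (7), $\Psi_\lambda(t)\ge c\,m(\lambda)\log(t/2)$ for $t\ge2n^2$. This implies (9) for all $\lambda$ near 1. □

The use of ratios of digits in the Erdős–Kahane argument goes back to Shmerkin and Solomyak (2016). Here one set $Z$ serves all $\lambda$. The last lemma of this subsection is a standard local limit argument.

**Lemma 3** *Let $Y_n$ converge in distribution to $N(0,1)$, let $\chi_n(u)=Ee^{2\pi iuY_n}$, and let $v_n\to\infty$. Suppose that, for an integer $l\ge0$ and constants $c>0$ and $T_0\ge1$,*

$$|\chi_n(v_nt)|\le e^{-cv_n^2\min(t^2,1)}\ \ (t\in\mathbb R),\qquad|\chi_n(v_nt)|\le|t|^{-2l-4}\ \ (|t|\ge T_0).$$

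*Then $Y_n$ has a $C^l$ density, which converges uniformly to the standard normal density together with its first $l$ derivatives.*

*Proof* Use the first bound for $1\le|t|\le T_0$ and the geometric mean of the two bounds for $|t|\ge T_0$. This gives

$$\int_{|u|>v_n}|u|^l|\chi_n(u)|\,du\le Cv_n^{l+1}e^{-cv_n^2/2}\to0.$$

For $|u|\le v_n$ we have $|\chi_n(u)|\le e^{-cu^2}$. Fourier inversion and dominated convergence finish the proof. □

### Proofs

We begin with the maximum principle and two criteria, from which Theorems 1–3 follow.

**Lemma 4** *Let $\lambda\ge1/2$, let $j\ge0$ be an integer, and let $g$ be a continuous function of compact support with*

$$g(x)=\lambda^{-j-1}\int g\Big(\frac{x-a}\lambda\Big)\mu(da)\qquad(x\in\mathbb R). \tag{10}$$

*Suppose that $x_0\ge3Bs\sqrt{j+1}$ and that $g>0$ on $[x_0-B,x_0]$. Then $g>0$ on $[x_0,a_+/(1-\lambda))$.*

*Proof* Put $w=\max(-g,0)\,1_{(x_0,\infty)}$. If $x>x_0$ and $|a|\le B$, then $y=(x-a)/\lambda>x_0-B$, so the hypothesis gives $-g(y)\le w(y)$. Therefore, for all $x$,

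$$w(x)\le\lambda^{-j-1}\int w\Big(\frac{x-a}\lambda\Big)\mu(da).$$

Multiply by $e^{\tau x}$, with $\tau>0$, and integrate. Since $w$ vanishes to the left of $x_0$,

$$\int e^{\tau x}w(x)\,dx\le\lambda^{-j}Ee^{\tau\xi_0}\int e^{\tau\lambda y}w(y)\,dy\le\lambda^{-j}Ee^{\tau\xi_0}\,e^{-\tau(1-\lambda)x_0}\int e^{\tau y}w(y)\,dy.$$

Hoeffding's lemma gives $Ee^{\tau\xi_0}\le e^{\tau^2B^2/2}$. Take $\tau=(1-\lambda)x_0/B^2$, and use $\lambda^{-1}\le e^{2(1-\lambda)}$ and $(1-\lambda)^2s^2\ge(1-\lambda)/2$. The factor in front of the last integral is then at most

$$\exp\{2j(1-\lambda)-\tfrac94(j+1)(1-\lambda)\}<1.$$

Hence $w=0$, and $g\ge0$ on $[x_0-B,\infty)$.

Suppose that $g$ has a zero in $(x_0,a_+/(1-\lambda))$, and let $x$ be the smallest one. The integrand in (10) is continuous and nonnegative, so it vanishes at $a=a_+$. But $x_0-B<(x-a_+)/\lambda<x$, and $g$ is positive on that range. This is a contradiction. □

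**Lemma 5** *Given $k\ge1$ and $T_0\ge1$, there is $\lambda_0<1$ such that $\nu_\lambda$ is $k$-bell-shaped whenever $\lambda>\lambda_0$ and $|\varphi_\lambda(t)|\le|t|^{-2k-6}$ for $|t|\ge T_0$.*

*Proof* It suffices to prove the conclusion eventually along any sequence $\lambda\to1$ satisfying the Fourier bound. The Lyapunov ratio $s^{-3}\sum_jE|\lambda^j\xi_j|^3$ is at most $B/s$, so $X/s$ is asymptotically standard normal. By (5) and (6), Lemma 3 applies with $v_n=s$ and $l=k+1$. Thus $p(z)=sf(sz)$ converges uniformly to the standard normal density $\phi$, with $k+1$ derivatives.

We have $(-1)^j\phi^{(j)}=H_j\phi$, where the monic Hermite polynomial $H_j$ has $j$ simple real zeros. Fix $L\ge3B\sqrt{k+1}$ so that the zeros of $H_1,\dots,H_k$ lie in $(-L+1,L-1)$. Eventually $s\ge B$ and, for each $j\le k$, the function $(-1)^jp^{(j)}$ is positive on $[L-1,L]$ and has exactly $j$ zeros in $[-L,L]$, all simple.

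Stationarity gives (10) for $f$ with $j=0$, and differentiation gives it for $g=(-1)^jf^{(j)}$. By Lemma 4 with $x_0=Ls$, the derivative $f^{(j)}$ has no zero in $[Ls,a_+/(1-\lambda))$. The same argument for $-X$ treats the left tail. □

**Lemma 6** *Suppose that $\mu$ has atoms at $a_-$ and $a_+$. Given $T_0\ge1$, there is $\lambda_0<1$ such that $(\log f)''<0$ in the interior of $J$ whenever $\lambda>\lambda_0$ and (9) holds with $A=2e^{4B}$.*

*Proof* Let $P_\tau$ be the probability with density $e^{\tau X}/Ee^{\tau X}$. As $\tau$ runs over $\mathbb R$, the mean $x_\tau=E_\tau X$ runs over the interior of $J$. Let $p$ be the density under $P_\tau$ of $Y=(X-x_\tau)/\sqrt{\mathrm{Var}_\tau X}$. Tilting adds an affine function to $\log f$, so $(\log f)''(x_\tau)$ has the sign of $(\log p)''(0)$.

It therefore suffices to show that Lemma 3 applies to $Y$, with $l=2$, along any sequence of pairs $(\lambda,\tau)$ with $\lambda\to1$ and satisfying (9). We then get $p(0)\to\phi(0)$ and $(\log p)''(0)\to-1$. By reflection we may assume $\tau\ge0$.

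Under $P_\tau$ the $\xi_j$ are independent, with laws proportional to $e^{u_ja}\mu(da)$, where $u_j=\tau\lambda^j$. Let $j_0$ be the first index with $u_j\le1$, and put $X'=\lambda^{-j_0}X$ and $v^2=\mathrm{Var}_\tau X'$. For $j\ge j_0$ the law of $\xi_j$ dominates $e^{-2B}\mu$. Keeping only these indices in the derivation of (5), and in the variance, gives

$$|E_\tau e^{2\pi itX'}|\le\exp\{-4e^{-4B}\Psi_\lambda(|t|)\},\qquad v^2\ge e^{-4B}s^2. \tag{11}$$

Put $\zeta_j=a_+-\xi_j\ge0$. We claim that, uniformly in $\tau\ge0$,

$$\sum_{j\ge0}E_\tau(\lambda^{j-j_0}\zeta_j)^q\le Cs^2\qquad(q=2,3). \tag{12}$$

The terms with $j\ge j_0$ contribute at most $(2B)^qs^2$. If $j<j_0$, then $u_{j_0}>\lambda\ge\frac12$, so $\lambda^{j-j_0}=u_j/u_{j_0}\le2u_j$. Also

$$E_\tau(u_j\zeta_j)^q=\frac{E[(u_j\zeta_0)^qe^{-u_j\zeta_0}]}{Ee^{-u_j\zeta_0}}\le\frac{E[(u_j\zeta_0)^qe^{-u_j\zeta_0}]}{\mu\{a_+\}}.$$

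Each interval $(2^i,2^{i+1}]$ contains at most $m(\lambda)$ of the numbers $u_j\zeta_0$. Hence

$$\sum_j(u_j\zeta_0)^qe^{-u_j\zeta_0}\le m(\lambda)\sum_{i\in\mathbb Z}2^{q(i+1)}e^{-2^i}\le Cs^2,$$

which proves (12).

By (11) and (12), $v$ is of exact order $s$ and the Lyapunov ratio of $X'$ is $O(1/s)$. So $Y$ is asymptotically standard normal. The two bounds of Lemma 3, with $v_n=v$, follow from (6), (9) and (11). □

*Proof of Theorems 1 and 2* Apply Lemma 2 with $A=\max(k+2,2e^{4B})$. By (5), the Fourier bound of Lemma 5 holds for $\lambda\notin\mathcal E$. After adding an interval $(0,\lambda_0]$ to $\mathcal E$, Lemmas 5 and 6 give (a) and (b). Under (3), $\mathcal E$ is itself such an interval.

Suppose finally that (3) fails. By Fubini's theorem, for $\mu\otimes\mu$-almost every pair $x<z$, the restriction of $\mu$ to $(x,z)$ is concentrated on $x+(z-x)Z$. We can choose a sequence of such pairs tending to $(a_-,a_+)$. Then $\mu$ is concentrated on the union of $\{a_-,a_+\}$ and countably many affine copies of $Z$, which has dimension zero. □

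*Proof of Theorem 3* The map $\lambda\mapsto\nu_\lambda$ is weakly continuous, so $U$ is closed.

Fix $\lambda$ and let $Q(y)=\sup_x\nu_\lambda[x,x+y]$. Put $d=a_+-a_-$. There is $q<1$ such that every interval of length $d/2$ has $\mu$-measure at most $q$. Choose $m$ with $\lambda^m/(1-\lambda^m)\le\frac14$. Let $Q^*$ be the concentration function of the subseries $X^*=\sum_j\lambda^{mj}\xi_{mj}$, so that $Q\le Q^*$.

For $y\le d/4$, the event $X^*\in[x,x+y]$ confines $\xi_0$ to a fixed interval of length $d/2$. Conditioning on $\xi_0$ gives $Q^*(y)\le qQ^*(\lambda^{-m}y)$. By iteration, $Q(y)\le Cy^\alpha$ for some $\alpha>0$. In particular $\nu_\lambda$ has no atoms.

If $\lambda\in U$, the law thus has a density $f$ that is monotone on each side of a point $\theta$. Put $y=1/(2|t|)$. Splitting the integral below at $\theta-y$ and $\theta$, we get

$$2|\varphi_\lambda(t)|\le\int|f(x)-f(x+y)|\,dx\le4Q(y).$$

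This proves power decay on $U$, and so (i) implies (ii). Clearly (iv) implies (i) and (iii). Integration by parts shows that (iii) implies (ii).

It remains to deduce (iv) from (ii). Category arguments of this kind appear in Peres et al. (2000). The set in (ii) is the union of the relatively closed sets

$$D_n=\{\lambda:\ |\varphi_\lambda(t)|\le|t|^{-1/n}\text{ for all }|t|\ge n\}.$$

Since it is not meagre, some $D_n$ contains an interval $[\eta_1,\eta_2]$ with $\eta_1<\eta_2$. Every $\lambda$ near 1 has a power $\lambda^m$ in this interval, and $m\to\infty$ as $\lambda\to1$. By (7),

$$|\varphi_\lambda(t)|\le(\eta_1|t|)^{-m/n}\le|t|^{-m/(2n)}\qquad(|t|\ge n/\eta_1^2).$$

Lemma 5 now gives (iv). □

*Proof of Proposition 1* The innovations are not normalized here, and $\lambda\in(0,1)$ is fixed but arbitrary.

(a) For $i\ge1$ give $a_i=i!$ the mass $p_i=\exp(-3^{a_i})$, and put the remaining mass at 0. All exponential moments are finite. Let $\ell=2+a_{i-1}/(1-\lambda)$, with $i$ so large that $\lambda a_i+2\ell\le a_i$. Consider

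$$I_1=[0,\ell),\qquad I_2=[a_i-\ell,a_i),\qquad I_3=[a_i,a_i+\ell).$$

We have $\nu_\lambda(I_1)\to1$ as $i\to\infty$, and $\nu_\lambda(I_3)\ge p_i\nu_\lambda(I_1)$.

If $X\in I_2$, then $\xi_0<a_i$. The terms of $X$ with $\xi_j<a_i$ add up to at most $\ell-2$, and the first term with $\xi_j=a_i$ is at most $\lambda a_i$. So the other terms add up to at least 2. The sum of those other terms has expectation at most

$$\sum_j\lambda^j\Big(jp_i^2a_i+\sum_{l>i}p_la_l\Big)=o(p_i).$$

By Markov's inequality, $\nu_\lambda(I_2)=o(p_i)$. For large $i$, the middle one of three disjoint intervals of equal length has less mass than both of the others. This is impossible for a unimodal law.

(b) For $i\ge1$ put $z_i=2^{-i}$ and $\tau_i=2^{i^2}$. Give $z_i$ the mass $p_i$, where $p_{i+1}/p_i=\exp(-\tau_iz_{i+1})$ and $\sum p_i=1$. Tilt by $e^{-\tau_iX}$. The $\xi_j$ remain independent. With $u_j=\tau_i\lambda^j$, the mass of $\xi_j$ at $z_{l+1}$ is $\exp\{(u_j-\tau_l)z_{l+1}\}$ times its mass at $z_l$.

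Let $i\to\infty$ and put $\epsilon_i=\exp(-\tau_{i-1}z_i)$. These ratios show that $\xi_0$ takes each of the values $z_i$ and $z_{i+1}$ with probability $\frac12-O(\epsilon_i)$. They also show that $\xi_j=z_i$ with probability $1-O(\epsilon_i)$, uniformly over the $O(i)$ indices $j\ge1$ with $u_j>2\tau_{i-1}$. The remaining terms of $X$ add up to $O(\tau_{i-1}/\tau_i)=o(z_i)$.

Hence suitable translates of $X/z_{i+1}$ converge under the tilted laws to a two-point law. If $\nu_\lambda$ were log-concave, all these laws would be log-concave, and their limit would be unimodal. This is a contradiction. □

*Proof of Theorem 4* *Step 1: covariance bound.* For $g\in C^1(J)$ put $V(g)=\int_J|g'|$, $\nu g=Eg(X_0)$ and $\mathcal Pg(x)=Eg(\lambda x+\xi_0)$. Note that $S_r+\lambda^rJ\subset J$. If $z\in S_r+\lambda^rJ$, then $|X_r-z|\le\lambda^r|J|$. Since $f$ is bounded,

$$\sup_J|\mathcal P^rg-\nu g|\le V(\mathcal P^rg)\le\int_J|g'(z)|\,P(z\in S_r+\lambda^rJ)\,dz\le C\lambda^rV(g). \tag{13}$$

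Consequently

$$|\mathrm{Cov}(g(X_0),g(X_r))|\le C\lambda^rV(g)\,\nu|g|,\qquad\mathrm{Var}\sum_{i=1}^ng(X_i)\le CnV(g)\,\nu|g|. \tag{14}$$

*Step 2: the derivative at the mode.* Let $g_n(x)=K'((\theta-x)/h)$, so that $V(g_n)\le C$ and $\nu|g_n|\le Ch$. We have

$$h^{-1}E[g_n(X_0)g_n(X_r)]=E\int K'(u)\,K'\Big(\lambda^ru+\frac{(1-\lambda^r)\theta-S_r}h\Big)f(\theta-hu)\,du.$$

The function $K'$ is bounded and integrable, and it vanishes at infinity. So the right side tends to $f(\theta)\pi_r\int K'(u)K'(\lambda^ru)\,du$, with $\pi_0=1$.

By (13), the functions $G_n=\sum_{r\ge0}(\mathcal P^rg_n-\nu g_n)$ have uniformly bounded supremum and variation on $J$. Since $G_n-\mathcal PG_n=g_n-\nu g_n$,

$$\sum_{i=1}^n\{g_n(X_i)-\nu g_n\}=\sum_{i=1}^n\{G_n(X_i)-\mathcal PG_n(X_{i-1})\}+O(1).$$

The summands on the right are uniformly bounded martingale differences. Their conditional variances are $q_n(X_{i-1})$, where $q_n=\mathcal P(G_n^2)-(\mathcal PG_n)^2\ge0$ and $V(q_n)\le C$. By (14) and dominated convergence,

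$$\frac{\nu q_n}h=\frac1h\Big\{\mathrm{Var}\,g_n(X_0)+2\sum_{r\ge1}\mathrm{Cov}(g_n(X_0),g_n(X_r))\Big\}\to f''(\theta)^2\sigma^2.$$

By (14) again, $(nh)^{-1}\sum_iq_n(X_{i-1})$ has variance $O(1/(nh))$. Put $N_n=\hat f_n-E\hat f_n$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) shows that $\sqrt{nh^3}N_n'(\theta)$ converges in distribution to $N(0,f''(\theta)^2\sigma^2)$. Taylor's formula gives

$$\sqrt{nh^3}\,E\hat f_n'(\theta)\to\tfrac12\gamma f'''(\theta)\int u^2K(u)\,du.$$

*Step 3: localization.* By (14), $E\{N_n^{(j)}(x)^2\}\le C/(nh^{2j+1})$ for $j\le3$ and all $x$. Let $\omega(x)=\{1+(x-\theta)^2/h^2\}^{-1/2}$, so that $\int\omega^2=\pi h$ and $|\omega'|\le\omega/h$. Apply the inequality $\sup F^2\le h^{-1}\int F^2+h\int F'^2$ to $F=\omega N_n^{(j)}$ and take expectations. Since $nh^5\to\infty$,

$$\sup_x\omega(x)|N_n^{(j)}(x)|=O_p\{(nh^{2j+1})^{-1/2}\}=o_p(h^{2-j})\qquad(j=0,1,2). \tag{15}$$

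The case $j=0$ shows that $\hat f_n\to f$ uniformly on $I$ in probability, so $\hat\theta_n$ is consistent. Thus, with probability tending to one, $\hat f_n'(\hat\theta_n)=0$. As $\sup|E\hat f_n'-f'|=O(h^2)$, the case $j=1$ then gives

$$c|\hat\theta_n-\theta|\le|f'(\hat\theta_n)|\le o_p(1)\,(h+|\hat\theta_n-\theta|)+O(h^2).$$

Hence $\hat\theta_n-\theta=o_p(h)$.

The case $j=2$ shows that $\hat f_n''\to f''(\theta)$ in probability, uniformly on $[\theta-h,\theta+h]$. By the mean value theorem,

$$\hat\theta_n-\theta=-\frac{\hat f_n'(\theta)}{f''(\theta)+o_p(1)},$$

and Step 2 completes the proof. □
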